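# Risk Management with Traded Puts: A Power Law for Small Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution with a lognormal exposure has a budget $C$ for reducing its Value-at-Risk (VaR) with put options. If it buys one strike and holds it, a small budget reduces the VaR in proportion to $C$. This paper asks what happens if it may resell and repurchase puts, but may never write them or borrow. In the Black-Scholes model, with continuous and costless trading, we prove that as $C\to0$ the best attainable reduction is asymptotic to a constant times $C^p$, where $p\approx0.604$. The exponent solves an equation in the zeros of two parabolic cylinder functions. It is the same for every drift, volatility, interest rate, horizon and confidence level. The coefficient is explicit up to one universal constant. A reduction of order $C^p$ is attained by an explicit rule that holds only cash and at most one put, of a single fixed strike.

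## 1 Introduction

A natural hedging mandate gives a treasurer a fixed sum and permits the purchase of protection, but forbids any position that adds to the firm's exposure. Ahn, Boudoukh, Richardson and Whitelaw (1997), hereafter ABRW, study such a mandate when risk is measured by VaR and the puts are held to expiry. They show that the best strike does not depend on the budget, provided the hedge ratio stays below one. The frontier between cost and VaR is then a straight line. Annaert, Deelstra, Heyman and Vanmaele (2007) carry this static analysis over to bonds.

Puts can be resold, however, and a sale does not breach the mandate. We ask what becomes of the frontier when the treasurer uses this freedom.

The answer is known if the mandate is dropped altogether. The problem is then the quantile hedging problem of Föllmer and Leukert (1999) and Spivak and Cvitanić (1999). With a nonnegative risk premium, a small budget $C$ buys a reduction of order $\sqrt C$. The optimal claim is a put that pays nothing in the worst states, and replicating it sometimes requires a long position in the asset. Puts cannot supply that position. Bouchard, Elie and Touzi (2009) derive a dynamic programming equation for constrained problems of this kind, but we know of no earlier result on the shape of the frontier under a puts-only mandate.

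We keep the market and the criterion of ABRW, and assume that trading is continuous and free of cost. There are three main findings, all concerning small budgets.

First, the frontier is asymptotically a power law whose exponent is neither $1$ nor $1/2$. It is the unique solution $p\approx0.604$ of
$$z(p)+z\!\left(\frac p{1-p}\right)=0,$$
where $z(n)$ is the largest real zero of the parabolic cylinder function $D_n$.

Second, the reduction in VaR divided by $C^p$ converges. We find how the limit depends on every parameter of the model. One universal factor remains, which we characterize as a limit but do not evaluate.

Third, the independence from the budget found by ABRW has a dynamic counterpart. There is an explicit rule that sets the leverage of the hedge from the moneyness of the target and the time remaining. Following it until any fixed date before the horizon loses nothing to leading order. Following it until a suitable stopping time attains the order $C^p$ with one strike and a hedge ratio of at most one.

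Exponents determined by a nonlinear eigenvalue problem are familiar from Kamin, Peletier and Vázquez (1991) and Armstrong and Trokhimtchouk (2010). Armstrong and Zeitouni (2016) obtain them for controlled martingales. Their theorems do not cover our problem, which has degenerate dynamics, unbounded controls and a solvency constraint. We do borrow from the last two papers the idea of correcting a self-similar solution with a more slowly decaying test function. The power transformation that linearizes our equation is of the kind used by Zariphopoulou (2001), and the proof that the limit exists is modeled on the implicit renewal theory of Goldie (1991).

Section 2 sets up the problem. Section 3 states the solution, the trading rule and the comparative statics. Section 4 works through the numerical example of ABRW, and Section 5 concludes. The proofs are in the Appendix.

## 2 Dynamic VaR Control

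### 2.1 The Hedge Account

The institution holds one unit of an asset until date $T$. We write $\tau=T-t$ for the time remaining. Under the risk-neutral measure $Q$,
$$S_t=S_0\exp\left[(r-\tfrac12\sigma^2)t+\sigma W_t\right],$$
where the Brownian motion $W$ generates the available information. Under the actual measure $P$ the asset has drift $\mu$. With $\lambda=(\mu-r)/\sigma$,
$$\frac{dP}{dQ}=e^{\lambda W_T-\lambda^2T/2}\equiv Z(S_T).$$
The standard normal density and distribution function are $\phi$ and $\Phi$.

We measure the hedge in date-$T$ dollars, so that cash has constant value. In these units the price of a European put satisfies $d\Pi_t=-\Gamma_t\,dW_t$, with $\Gamma_t>0$ before expiry.

A *put program* with budget $C$ is a self-financing portfolio of cash and puts with initial value $A_0=Ce^{rT}$ and nonnegative holdings of each. It may draw on any countable list of strikes and maturities, holding finitely many at a time. Its value satisfies
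$$A_t=A_0-\int_0^t\Delta\,dW\ \ge0,\qquad \Delta\ge0,\qquad\int_0^T\Delta_t^2\,dt<\infty\ \text{ a.s.},\tag{1}$$
with $\Delta$ predictable. We call any process satisfying (1) an *account*. Lemma 2 shows that every account is the value of some put program. Adding short futures or borrowing would therefore change nothing, as long as the account had to stay solvent.

### 2.2 Minimizing VaR

For $\alpha\in(0,1)$, the VaR of the hedged position is
$$S_0-\sup\{v:P(S_T+A_T<v)\le\alpha\}.$$
Without a hedge it equals $S_0-q$, where
$$q=S_0\exp\left[(\mu-\tfrac12\sigma^2)T+\Phi^{-1}(\alpha)\sigma\sqrt T\right].$$
Let $\delta(C)$ be the supremum of the reduction in VaR over put programs with budget $C$. As in ABRW, the budget is not counted in the loss. Counting it would subtract $Ce^{rT}$ and leave our asymptotic results unchanged.

A target $v>q$ is met exactly when
$$P(0<v-S_T\le A_T)\ \ge\ P(q\le S_T<v).\tag{2}$$
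We call the event on the left a *rescue*: the asset ends below the target, and the account covers the gap.

Two benchmarks frame the problem. The static hedge of ABRW costs an amount proportional to $v-q$. If any nonnegative claim may be bought and $\mu\ge r$, the cheapest way to satisfy (2) is the claim $(v-S_T)1_{\{q\le S_T<v\}}$, whose price is of order $(v-q)^2$. Our question is:

*How much VaR can a small budget remove if the hedge may be traded but must always consist of puts and cash?*

## 3 Hedging VaR with Traded Puts

### 3.1 The Solution for Small Budgets

The parabolic cylinder function $D_n$ is the solution of
$$D_n''+(n+\tfrac12-\tfrac14y^2)D_n=0,\qquad D_n(y)\sim y^ne^{-y^2/4}\quad(y\to\infty).$$
For $n>0$ it has a largest real zero $z(n)$. By Lemma 1 there is a unique $p\in(\frac12,1)$ such that
$$z(p)+z(\nu)=0,\qquad\nu=\frac p{1-p}.\tag{3}$$
Put $c=z(\nu)>0$ and $\psi_n(y)=e^{-y^2/4}D_{n-1}(y)$, and define
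$$u(y)=\begin{cases}\psi_p(-y)/\psi_p(-c),&y\le c,\\[2pt] \left(\psi_\nu(y)/\psi_\nu(c)\right)^{1-p},&y\ge c.\end{cases}\tag{4}$$
Numerically, $p\approx0.604$ and $c\approx0.575$.

**Proposition 1:** *There is a universal constant $\kappa\in(0,\infty)$ with the following property. For all fixed $S_0,\sigma,T>0$, $\mu,r\in\mathbb R$ and $\alpha\in(0,1)$,*
$$\lim_{C\downarrow0}\frac{\delta(C)}{C^p}=\Theta\equiv\kappa\,e^{prT}\left(\sigma q\sqrt T\right)^{1-p}\frac{u(y_q)}{\phi(y_q)},\qquad y_q=-\Phi^{-1}(\alpha)-\lambda\sqrt T.\tag{5}$$

The intuition is as follows. A small account can rescue only outcomes just below the target, so the institution would like to bet that the asset will finish there. When the asset is well above the target, this is a bet on a fall, and puts provide it. When the asset is below the target, it is a bet on a rise, and the best permitted substitute is cash. As the horizon approaches, the same choice recurs on ever smaller scales of price and time.

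The two branches of (4) value these two regimes. Equation (3) says that they join smoothly at the point where the desired bet changes sign.

### 3.2 The Trading Rule

Given a target $v$, define its standardized moneyness
$$y_t=\frac{\ln(S_t/v)+(r-\frac12\sigma^2)\tau}{\sigma\sqrt\tau}.\tag{6}$$
We say that an account *follows the rule* when
$$\Delta_t=\ell^*(y_t)\frac{A_t}{\sqrt\tau},\qquad \ell^*(y)=\begin{cases}0,&y\le c,\\ D_\nu(y)/D_{\nu-1}(y),&y>c.\end{cases}\tag{7}$$
By Lemma 2, this can be done without borrowing, using only the put with strike $v$ and maturity $T$. The position is sold entirely when the asset falls to about $0.575$ standard deviations above the target. It is rebuilt if the asset recovers.

**Proposition 2:** *Fix the parameters of Proposition 1.*

*(i) Fix $t_1<T$. There are put programs that follow the rule on $[0,t_1]$, for targets $v(C)\to q$, and reduce the VaR by $(1-o(1))\,\delta(C)$ as $C\downarrow0$.*

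*(ii) There is $k>0$, depending on the parameters, such that the following holds for all small $C$. Following the rule with target $v=q+kC^p$ until a suitable stopping time, and holding cash afterward, reduces the VaR by at least $kC^p$. The program never borrows and always holds between zero and one put of strike $v$.*

The stopping time is given in (13). Part (ii) shows that the exponent does not rely on overhedging. We do not claim that its constant $k$ equals $\Theta$.

### 3.3 Comparative Statics

#### 3.3.1 The Parameters

No parameter affects $p$. If the reduction and the date-$T$ budget are both measured in units of $\sigma q\sqrt T$, the coefficient in (5) becomes $\kappa u(y_q)/\phi(y_q)$. Lemma 1 shows that $u/\phi$ is strictly increasing. In these units, therefore, the coefficient falls with the Sharpe ratio $\lambda$ and rises with the confidence level $1-\alpha$.

#### 3.3.2 The Risk Measure

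The gain does not carry over to expected shortfall when $\mu\ge r$. The mean of the worst fraction $\alpha$ of hedged outcomes is at most $E^P[S_T+A_T\mid S_T\le q]$. In this case $Z$ is nondecreasing, and $E^QA_T\le A_0$. Hence no put program reduces expected shortfall by more than $Z(q)Ce^{rT}/\alpha$, which is linear in the budget.

## 4 An Illustration

The numbers in this section are rounded evaluations and are not used in the proofs. At the trial value $0.600$, the two terms of (3) are $-0.5822$ and $0.5509$. At $0.604$ they are $-0.5753$ and $0.5755$.

### 4.1 Hedging Costs and VaR

Take the example of ABRW: $S_0=100$, $\mu=0.10$, $\sigma=0.15$, $r=0.05$, $T=1$ and $\alpha=2.5\%$. The three frontiers compare as follows in the limit of small budgets.

| Hedge | Order of the reduction | Cost multiple needed to double it |
|---|---|---|
| Puts held to expiry | $C$ | 2 |
| Traded puts | $C^{0.604}$ | 3.15 |
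| Any nonnegative claim | $C^{1/2}$ | 4 |

### 4.2 The Position

Here $q=81.44$ and $y_q=1.627$. The static hedge spends the whole budget on puts with strike \$87.59.

For a small budget, the rule uses a strike near \$81.44. It starts with about 57% of the account in puts and the rest in cash. It holds no puts when the asset is below a moving threshold. This threshold is about \$85.4 with a year to go and \$83.2 with a month to go, and it tends to the strike at expiry.

## 5 Conclusion

The linear frontier of ABRW depends on holding the puts to expiry. With continuous, costless trading in the same market, a small budget $C$ reduces the VaR by asymptotically $\Theta C^p$, with $p\approx0.604$. The ratio of the traded hedge's reduction to the static hedge's therefore grows without bound as the budget shrinks. Trading still does not reach the square-root rate of unrestricted hedging.

The extra reduction comes from rescuing outcomes very near the target. For a supervisor, the lesson is that a puts-only mandate does not keep reported VaR in step with tail losses. Natural next steps are to compute $\kappa$ and to introduce trading costs, which would limit the smallest scales on which the rule can operate.

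## Appendix

Expectations are under $Q$ unless marked otherwise. The letters $K$ and $k$ denote positive constants that may change from line to line, and $w^-=\max(-w,0)$.

## A The Exponent and the Puts

### A.1 The Function $u$

For $a\in(0,1)$ and a positive $C^2$ function $f$, define
$$G_af=\frac{f''+yf'}f+a+\frac a{1-a}\left[\left(\frac{f'}f\right)^-\right]^2.$$
Also let $\Sigma^*=u'/u-p\ell^*$.

**Lemma 1:** *Equation (3) has a unique root in $(0,1)$. It exceeds $\frac12$, and $c>0$. Moreover:*

*(a) $u$ is $C^2$, $0<u\le1$, and $u'$ vanishes only at $c$. We have $G_pu=0$ and $\ell^*=(u'/u)^-/(1-p)$.*

*(b) $u(y)\sim K|y|^{p-1}e^{-y^2/2}$ as $y\to-\infty$, and $u(y)\sim Ky^{2p-1}e^{-(1-p)y^2/2}$ as $y\to\infty$.*

*(c) $\Sigma^*$ is locally Lipschitz, $|\Sigma^*|\ge|u'/u|$, and $\Sigma^*(y)\sim-y$ as $|y|\to\infty$.*

*(d) $\ell^*(y)<y$ for $y\ge c$, and $u/\phi$ is strictly increasing.*

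**Proof:** Let $\Lambda(z)$ be the lowest Dirichlet eigenvalue of $-d^2/dy^2+y^2/4-1/2$ on $(z,\infty)$. By standard Sturm-Liouville theory, $\Lambda$ is continuous and strictly increasing, with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. The eigenfunction is the decaying solution $D_{\Lambda(z)}$, and it has no zero beyond $z$. Hence $z(\cdot)$ is the inverse of $\Lambda$. Since $D_1=ye^{-y^2/4}$, we have $z(1)=0$.

The left side of (3) is thus continuous and strictly increasing in $p$. It is negative at $p=\frac12$ and tends to infinity as $p\uparrow1$. This gives the root. Since $\nu>1$, we have $c>0$.

The recurrences for $D_n$ (Olver et al. (2010), Chapter 12) give
$$\psi_n'=-e^{-y^2/4}D_n,\qquad\psi_n''+y\psi_n'+n\psi_n=0.\tag{8}$$
Therefore $\psi_n'(z(n))=0$, and $\psi_n$ decreases strictly to zero on $[z(n),\infty)$. At infinity, $\psi_n\sim y^{n-1}e^{-y^2/2}$ and $\psi_n'/\psi_n\sim-y$.

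Both branches of (4) have value $1$, slope $0$ and second derivative $-p$ at $c$. To the left of $c$ we have $u'>0$, so $G_pu=0$ is (8). To the right, $u'/u=(1-p)\psi_\nu'/\psi_\nu=-(1-p)\ell^*$, and
$$G_pu=(1-p)\frac{\psi_\nu''+y\psi_\nu'}{\psi_\nu}+p=-(1-p)\nu+p=0.$$
Also $\Sigma^*=u'/u$ on the left and $\Sigma^*=-\ell^*$ on the right. Parts (a), (b) and (c) follow.

Integrating (8) gives $\psi_n'+y\psi_n=(n-1)\int_y^\infty\psi_n$. With $n=\nu>1$ this gives $\ell^*<y$, and hence $u'+yu>0$, for $y\ge c$. With $n=p<1$ it gives $u'+yu>0$ for $y\le c$. This proves (d). *Q.E.D.*

### A.2 Implementing an Account

**Lemma 2:** *Consider the put with strike $v$ and maturity $T$. Whenever its moneyness (6) is $y>0$,*
$$\sqrt\tau\,\Gamma\ge y\,\Pi,\qquad\Gamma\ge\sigma ve^{-\sigma\sqrt T}\phi(y+1).\tag{9}$$
*The rule (7) can be implemented with this put and nonnegative cash. Every account is the value of a put program.*

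**Proof:** With $\epsilon=\sigma\sqrt\tau$,
$$\Pi=v\int_0^\infty(1-e^{-\epsilon w})\phi(y+w)\,dw,\qquad\Gamma=\sigma v\int_0^\infty e^{-\epsilon w}\phi(y+w)\,dw.$$
Integration by parts gives
$$\sqrt\tau\,\Gamma=v\int_0^\infty(1-e^{-\epsilon w})(y+w)\phi(y+w)\,dw\ge y\Pi.$$
Restricting the integral for $\Gamma$ to $[0,1]$ gives the second inequality.

Holding $h=\Delta/\Gamma$ puts, with the remainder in cash, produces the increment $-\Delta\,dW$. Under the rule, $h=0$ for $y\le c$, and $h\Pi\le A\ell^*(y)/y\le A$ for $y>c$. So the cash balance is nonnegative.

A general account stays at zero once it gets there, and then needs no puts. When $A_t>0$, use the first strike in the list $2^{-1},2^{-2},\dots$ for which $\Gamma/\Pi\ge\Delta_t/A_t$. Such a strike exists by (9), and again $h\Pi\le A_t$. *Q.E.D.*

## B The Probability of a Rescue

### B.1 A Problem without Parameters

Let $x_t=x_0+W_t$. For an account $H$, put
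$$y=x/\sqrt\tau,\qquad\xi=H/\sqrt\tau.$$
Define
$$U(y,\xi)=\sup\left\{Q(0<-x_T\le H_T):\ x_0=y\sqrt T,\ H\text{ an account},\ H_0<\xi\sqrt T\right\}.$$
By Brownian scaling, $U$ does not depend on $T$. It is nondecreasing in $\xi$, and the strict inequality makes it left-continuous in $\xi$.

We use the clock $s=\ln(T/\tau)\in[0,\infty)$, in which $dB=dW/\sqrt\tau$ defines a Brownian motion. Stopping times refer to this clock, so the value $\infty$ corresponds to date $T$.

Suppose that $H>0$ before $T$. Write $dH=-\Delta\,dW$ and $\ell=\Delta/\xi\ge0$. Then
$$dy=\tfrac12y\,ds+dB,\qquad d\xi=\xi\left(\tfrac12ds-\ell\,dB\right).$$
For $F=\xi^af(y)$, Itô's formula gives
$$\frac{dF}F=\frac12\left[\frac{f''+yf'}f+a-2a\ell\frac{f'}f-a(1-a)\ell^2\right]ds+\left(\frac{f'}f-a\ell\right)dB.\tag{10}$$
Let $\ell_f=(f'/f)^-/(1-a)$. Because $\ell\ge0$, the bracket in (10) is at most
$$G_af-a(1-a)(\ell-\ell_f)^2,\tag{11}$$
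with equality when $\ell=\ell_f$.

It follows from Lemma 1 that
$$M=\xi^pu(y)$$
is a supermartingale, and that it is a local martingale under the rule $\ell=\ell^*(y)$.

The rule does define an account. It makes $H$ a positive continuous local martingale on $[0,T)$, and such a process converges, with finite quadratic variation, as $t\uparrow T$.

### B.2 A Second Test Function

Almost surely $x_T\ne0$, so $|y|\to\infty$ and
$$M=(H/|x|)^p\,|y|^pu(y)\to0.$$
Thus $M$ alone does not bound the probability of a rescue. We add a process that does.

Fix $a\in(p,1)$ and let $\beta=a/p>1$. Choose a positive $C^2$ function $g$ such that
$$g(y)=|y|^{-a}+|y|^{-a-1}\ \text{ for large }|y|,\qquad g'(c)=0,\qquad g''(c)<-ag(c).$$
Then $G_ag<0$ near $c$. For large $|y|$,
$$G_ag=-\frac1{|y|+1}+O(y^{-2})<0.$$
So the positive part of $G_ag$ is supported in a compact set that excludes $c$. On that set $u'\neq0$. Therefore
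$$g\,G_ag\le Ku^\beta(u'/u)^2\quad\text{on }\mathbb R.\tag{12}$$

Put $N=\xi^ag(y)$. Its limit is $N_\infty=(H_T/|x_T|)^a$. Let $\rho_m=\inf\{s:M_s\ge m\}$.

**Lemma 3:** *There is a constant $K_0$ such that, for every account that is positive before $T$, every $m>M_0$ and every stopping time $\rho\le\rho_m$,*
$$EN_\rho\le N_0+K_0m^{\beta-1}M_0.$$

**Proof:** Write $dM=M(-\eta\,ds+\Sigma\,dB)$. By (10) and (11),
$$\eta\ge\tfrac12p(1-p)(\ell-\ell^*)^2,\qquad\Sigma^*=\Sigma+p(\ell-\ell^*).$$
Hence $(u'/u)^2\le(\Sigma^*)^2\le K(\eta+\Sigma^2)$. By (11) and (12), the drift of $N$ is at most $KM^\beta(\eta+\Sigma^2)$.

Let $\chi(w)=2\beta m^{\beta-1}w-w^\beta$. On $(0,m]$ we have $\chi\ge0$, $\chi'\ge\beta w^{\beta-1}$ and $\chi''=-\beta(\beta-1)w^{\beta-2}$. Before $\rho_m$, the drift of $\chi(M)$ is therefore at most
$$-M^\beta\left(\beta\eta+\tfrac12\beta(\beta-1)\Sigma^2\right).$$
So there is a constant $K_1$, independent of $m$ and of the account, for which $N+K_1\chi(M)$ stopped at $\rho$ is a nonnegative local supermartingale. Fatou's lemma gives the claim with $K_0=2\beta K_1$. *Q.E.D.*

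### B.3 The Upper and Lower Bounds

**Lemma 4:** *$U(y,\xi)\le K\xi^p$ for all $y$ and $\xi$.*

**Proof:** We may assume $\xi<1$. Add cash to a competing account so that it is positive and $\xi_0=\xi$. Then $M_0<1$.

On the event $\{0<-x_T\le H_T\}$ we have $N_\infty\ge1$. So on this event either $\rho_1<\infty$ or $N_{\rho_1}\ge1$. The maximal inequality for $M$ and Lemma 3 bound its probability by $M_0+N_0+K_0M_0$. Since $u$ and $g$ are bounded and $a>p$, this is at most $K\xi^p$. *Q.E.D.*

For the lower bound, fix $m\in(0,1]$, let $L=2(K_0+1)$, and define
$$\rho=\inf\{s:\ M_s\ge m\ \text{ or }\ N_s\ge Lm^{\beta-1}M_s\}.\tag{13}$$

**Lemma 5:** *Let $y_0$ range over a compact set $I$. Follow the rule until $\rho$ and hold cash afterward. There is $k=k(m,I)>0$ such that, for all sufficiently small $\xi_0$, uniformly in $y_0\in I$,*
$$Q\left(0<-x_T\le\min(H_T,\sqrt T)\right)\ge k\,\xi_0^p.$$
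*Before $\rho$,*
$$\xi\le m^{1/p}\left(Lu(y)/g(y)\right)^{1/(a-p)}.\tag{14}$$

**Proof:** Inequality (14) restates $N\le Lm^{\beta-1}M$. For small $\xi_0$ we have $M_0<m$ and $N_0\le m^{\beta-1}M_0$.

The process $M$ stopped at $\rho$ is a bounded martingale, and it tends to zero on $\{\rho=\infty\}$. Thus
$$M_0=E[M_\rho;\rho<\infty].$$
On $\{\rho<\infty,\ M_\rho<m\}$ we have $M_\rho=N_\rho/(Lm^{\beta-1})$. By Lemma 3, this event contributes at most $(1+K_0)M_0/L=M_0/2$. Hence the event $\Omega_1=\{\rho<\infty,\ M_\rho=m\}$ has probability at least $M_0/(2m)$.

On $\Omega_1$ we have $\xi_\rho\ge m^{1/p}$, because $u\le1$. We also have
$$g(y_\rho)/u(y_\rho)^\beta=N_\rho/M_\rho^\beta\le L.$$
By Lemma 1(b), this confines $y_\rho$ to a fixed bounded set.

Given the information at $\rho$, the variable $x_T/\sqrt{\tau_\rho}$ is normal with mean $y_\rho$ and variance one. On $\Omega_1$ it therefore lies in $[-m^{1/p},0)$ with conditional probability bounded away from zero. When it does,
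$$0<-x_T\le m^{1/p}\sqrt{\tau_\rho}\le\min(H_T,\sqrt T).$$
Finally, $M_0\ge\xi_0^p\min_Iu$. *Q.E.D.*

### B.4 The Limit

**Lemma 6:** *Let $H$ be an account starting from $(y_0,\xi_0)$, with $\xi_0>0$. Let $\rho$ be any stopping time such that $y_\rho$ equals a fixed number $y'$ on $\{\rho<\infty\}$. Then*
$$U(y_0,\xi_0)\ge E[U(y',\xi_\rho);\rho<\infty].$$

**Proof:** Fix $\theta\in(0,1)$ and an integer $n$, and use the account $\theta H$ until $\rho$. Round $\theta\xi_\rho$ down to a multiple $\xi'$ of $2^{-n}$. For each of the countably many values of $\xi'$, choose an account with horizon one that comes within $2^{-n}$ of $U(y',\xi')$, where $U(y',0)=0$.

After $\rho$, run the chosen account, rescaled to the remaining horizon, and keep the surplus in cash. The strong Markov property and Brownian scaling give
$$U(y_0,\xi_0)\ge E[U(y',\xi');\rho<\infty]-2^{-n}.$$
Let $n\to\infty$ and then $\theta\uparrow1$, using left continuity. *Q.E.D.*

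Define $R(y,\xi)=U(y,\xi)/(\xi^pu(y))$. Under the rule, $dM=M\Sigma^*(y)\,dB$. Let $\hat Q$ denote the law under which $\hat B=B-\int\Sigma^*(y)\,ds$ is a Brownian motion, so that
$$dy=\left(\tfrac12y+\Sigma^*(y)\right)ds+d\hat B,\qquad d\ln M=\tfrac12(\Sigma^*)^2ds+\Sigma^*d\hat B.\tag{15}$$

By Lemma 1(c), the drift of $y$ is locally Lipschitz and asymptotic to $-y/2$ at both ends. This diffusion therefore does not explode and is positive recurrent. Its stationary law $\pi$ has Gaussian tails.

Nonexplosion makes $M/M_0$ the density of $\hat Q$ on each finite interval of the clock $s$. If the stopping time in Lemma 6 is finite $\hat Q$-almost surely, that lemma, applied to the rule, becomes
$$R(y_0,\xi_0)\ge\hat E\,R(y',\xi_\rho).\tag{16}$$
When $\rho$ is determined by the path of $y$, the law of $\xi_\rho/\xi_0$ does not depend on $\xi_0$.

**Lemma 7:** *There is $\kappa\in(0,\infty)$ such that, for every $y$, $R(y',\xi)\to\kappa$ as $(y',\xi)\to(y,0)$.*

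**Proof:** Fix $y$ and put $f(l)=R(y,e^l)$. By Lemma 4, $f$ is bounded. Since $e^{pl}f(l)$ is nondecreasing, $f$ has at most countably many discontinuities. Let $\kappa_-$ and $\kappa_+$ be its lower and upper limits as $l\to-\infty$. Lemma 5, applied with $\xi_0=e^l/2$, gives $\kappa_->0$.

*Step 1: a random walk.* Start the diffusion (15) at $y$. Divide its path into cycles, each consisting of successive passages to $-1$, to $0$, and back to $y$. The increments $\zeta_1,\zeta_2,\dots$ of $\ln\xi$ over the cycles are independent and identically distributed under $\hat Q$.

The increment of $\ln M$ over the first cycle is $p\zeta_1$. The expected integral of $(\Sigma^*)^2$ over a cycle is the mean cycle length times $\int(\Sigma^*)^2d\pi$, which is finite and positive. By (15), $\zeta_1$ is integrable with positive mean.

During the passage from $-1$ to $0$ we have $\ell^*=0$, because $c>0$. There $\ln\xi$ increases by half the passage time. This time has no atoms, since the diffusion has a density at each positive time. It is also independent of the other two passages. So $\zeta_1$ has no atoms.

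*Step 2: convergence for fixed $y$.* We use the following renewal theorem (Gut (2009), Chapter 3). For a nonarithmetic random walk with finite positive mean, the overshoot at the first passage above a level converges in law as the level tends to infinity. The limit $\omega$ has a density on $(0,\infty)$ that is positive near zero.

Fix $b$, start from $\ln\xi_0=l<b$, and apply (16) at the end of the first cycle that finishes with $\ln\xi>b$. Letting $l\to-\infty$ gives
$$\kappa_-\ge\int f(b+w)\,\omega(dw)\quad\text{for every }b.$$
Choose $b_j\to-\infty$ with $f(b_j)\to\kappa_+$. Since $f(b_j+w)\ge e^{-pw}f(b_j)$, Fatou's lemma yields
$$\kappa_-\ge\int\max\left(\kappa_-,\,e^{-pw}\kappa_+\right)\omega(dw).$$
Because $\omega$ charges every interval $(0,\epsilon)$, this forces $\kappa_+=\kappa_-$. Call the common value $\kappa(y)$.

*Step 3: dependence on $y$.* Apply (16) at the first passage from $y$ to $y'$. Fatou's lemma gives $\kappa(y)\ge\kappa(y')$. Interchanging the two points shows that $\kappa(y)$ is a constant $\kappa$.

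Finally, apply Lemma 6 to an account held in cash, for which $\xi$ increases. This gives
$$U(y,\xi)\ge\gamma(y,y')\,U(y',\xi),$$
where $\gamma(y,y')$ is the $Q$-probability of reaching $y'$ from $y$. Under $Q$, $\Phi(y_s)$ is a martingale tending to $0$ or $1$. So $\gamma=\Phi(y)/\Phi(y')$ if $y\le y'$, and $\gamma=\Phi(-y)/\Phi(-y')$ otherwise. Both $\gamma(y,y')$ and $\gamma(y',y)$ tend to one as $y'\to y$. The joint limit follows. *Q.E.D.*

## C The Cost/VaR Frontier

### C.1 Proof of Proposition 1

Given $v$, choose $x_0$ so that $S_T=ve^{\sigma x_T}$. Then $x_t/\sqrt\tau$ is the moneyness (6). Put $H=A/(\sigma v)$, so that
$$\xi_0=\frac{Ce^{rT}}{\sigma v\sqrt T}.$$
Let $J(v,C)$ be the supremum of the left side of (2) over put programs. By Lemma 2 this is a supremum over accounts. Let $C\to0$ and $v\to q$, so that $y_0\to y_q$.

Fix $\epsilon>0$. A rescue with $x_T<-\epsilon$ requires $H_T\ge(1-e^{-\sigma\epsilon})/\sigma$. By Markov's inequality, this has $Q$-probability $O(C)$, uniformly over accounts. Since $dP/dQ$ has moments of all orders, Hölder's inequality bounds its $P$-probability by $O(C^a)$. Both bounds are $o(C^p)$.

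On $\{x_T<0\}$ we have $v-S_T\le\sigma v|x_T|$, so the event $\{0<-x_T\le H_T\}$ is always a rescue. On $\{-\epsilon\le x_T<0\}$ we also have
$$v-S_T\ge e^{-\sigma\epsilon}\sigma v|x_T|,\qquad e^{-|\lambda|\epsilon}\le\frac{Z(S_T)}{Z(v)}\le e^{|\lambda|\epsilon}.$$
Positive multiples of accounts are accounts. Therefore
$$e^{-|\lambda|\epsilon}Z(v)\,U(y_0,\xi_0)-o(C^p)\ \le\ J(v,C)\ \le\ e^{|\lambda|\epsilon}Z(v)\,U(y_0,e^{2\sigma\epsilon}\xi_0)+o(C^p).$$
Apply Lemma 7, and then let $\epsilon\downarrow0$, to obtain
$$J(v,C)\sim Z(q)\,\kappa\,u(y_q)\left(\frac{Ce^{rT}}{\sigma q\sqrt T}\right)^p.\tag{17}$$
The right side of (2) satisfies
$$P(q\le S_T<v)\sim Z(q)\,\frac{\phi(y_q)}{\sigma q\sqrt T}\,(v-q).\tag{18}$$

Take $v=q+\theta C^p$ with $\theta>0$. The ratio of (17) to (18) tends to $\Theta/\theta$. For all small $C$, some program satisfies (2) if $\theta<\Theta$, and none does if $\theta>\Theta$. *Q.E.D.*

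### C.2 Proof of Proposition 2

(i) Let $s_1=\ln(T/(T-t_1))$, and let $\rho$ be the first time after $s_1$ at which $y=0$. Let $y_0$ range over a compact interval.

Under $\hat Q$, the path of $y$ lies between the two solutions of (15) that start at the ends of the interval and share its noise. It reaches zero after $s_1$ no later than the time by which both of them have done so. Hence $\rho$ and $\max_{s\le\rho}|y_s|$ are tight, uniformly in $y_0$. The same is then true of $\ln(\xi_\rho/\xi_0)$.

By Lemmas 4 and 7, $\hat E\,R(0,\xi_\rho)\to\kappa$ as $\xi_0\to0$, uniformly in $y_0$. The accounts that establish (16) follow the rule until $\rho$, and they still do after being scaled up to use the whole budget. So Lemma 7 holds, with the same $\kappa$, when $U$ is restricted to accounts that follow the rule on $[0,t_1]$.

This class is closed under positive multiples, so the argument of C.1 applies to it. For every $\theta<\Theta$, it meets the target $q+\theta C^p$ for all small $C$. Let $\theta$ increase to $\Theta$ sufficiently slowly as $C\downarrow0$.

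(ii) For $v\in[q,2q]$, take $A=\sigma vH$, with $H$ as in Lemma 5. By Lemma 2, this needs only the put with strike $v$ and nonnegative cash.

The number of puts is zero unless $s<\rho$ and $y>c$. In that case (9), (14) and Lemma 1(d) give
$$h=\frac{\sigma v\,\ell^*(y)\,\xi}{\Gamma}\le m^{1/p}e^{\sigma\sqrt T}\,\sup_{y\ge c}\frac{y\,\left(Lu(y)/g(y)\right)^{1/(a-p)}}{\phi(y+1)}.$$
The supremum is finite by Lemma 1(b), because $(1-p)/(a-p)>1$. It does not depend on $m$. Fix $m$ small enough that $h\le1$.

On the event in Lemma 5 there is a rescue, and $Z(S_T)\ge Z(v)e^{-|\lambda|\sqrt T}$. So for small $C$ the left side of (2) is at least $k_1C^p$, with $k_1>0$ uniform in $v\in[q,2q]$. The right side is at most $K_2(v-q)$, where $K_2$ bounds the $P$-density of $S_T$. Thus (2) holds for $v=q+kC^p$ with $k=k_1/K_2$. *Q.E.D.*
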